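# Certified Selection under Ambiguity: A Sharp Threshold for Gaussian Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andrews and Chen attach confidence guarantees, or *certificates*, to a set of recommended neighborhoods when movers may concentrate in its worst fraction $\rho$. We ask how tight such certificates can be. We require validity for every vector of $n$ qualities, observed with independent Gaussian errors of known, equal variance. We evaluate tightness when the qualities come from a Gaussian population with signal-to-noise ratio $r$. For $\rho=n^{-\beta}$ with $0<\beta\le1$, there is a sharp threshold at
$$\beta_*(r)=\frac{\sqrt{1+2r}}{\operatorname{arccosh}(1+1/r)}.$$
Above it, every certificate falls short of the utility of the best selection rule by an explicit multiple of $\sqrt{\log n}$, up to its permitted error probability. A single certificate, which does not use $r$, attains this multiple. Below the threshold its shortfall is $O_P(1/\sqrt{\log n})$. The fixed-width certificate of Andrews and Chen falls short by order $\sqrt{\log n}$ on both sides. In particular, the quality of the worst recommended neighborhood can be certified consistently if $r$ exceeds $r_*\approx0.691$, and cannot if $r<r_*$.

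## 1. Introduction

A guarantee for a policy can be disappointing for three reasons. The policy may be poor, the data may be unable to show that it is good, or the analyst may have used the data inefficiently. Only the last can be repaired by a better method, so it is useful to tell the three apart.

Andrews and Chen (2026) study guarantees that hold with probability $1-\alpha$, which they call P-certificates. They show that optimizing worst-case performance over some confidence set always does weakly better than any given certificate. Outside of scalar monotone problems, their results leave open which set to use and how tight a certificate can be.

We answer these questions, in the equal-variance case, for the decision problems they introduce to study Creating Moves to Opportunity. An analyst recommends a third of $n$ Census tracts. Movers may concentrate in any fraction $\rho$ of these, so utility depends on the worst such fraction. The case $\rho=1$ corresponds to the analysis of Andrews, Kitagawa and McCloskey (2024), and $\rho=0$ to that of Mogstad, Romano, Shaikh and Wilhelm (2024). The reported certificates deteriorate as $\rho$ falls, and we ask how much of this is avoidable.

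We keep the requirement of validity at every parameter value, and measure tightness when tract qualities are Gaussian draws with $r$ times the variance of the noise. Write $\rho=n^{-\beta}$. Our main result finds the optimal shortfall to first order on the scale $\sqrt{\log n}$, over all selection rules and all certificates. The shortfall vanishes for $\beta<\beta_*(r)$ and diverges for $\beta>\beta_*(r)$.

The reason for the threshold is that the data determine about $\log n/\operatorname{arccosh}(1+1/r)$ moments of a reweighted distribution of qualities. These moments control the distribution only out to a certain distance. Beyond it, Nature can plant a cluster of bad tracts and conceal it by slightly altering the rest of the population. When $\rho$ is small enough, the planted tracts that are recommended by luck determine utility.

The closest results concern less ambiguous objectives. Chen, Lei, Sudijono, Sun and Xie (2026) estimate the *average* welfare of threshold selections at nearly parametric rates. Petrou-Zeniou (2026) builds confidence sets for the Bayes-optimal selection. Logarithmic rates for features of a latent distribution are familiar from deconvolution (Fan, 1991; Xie, 2026). Our target moves into the tail as $n$ grows and depends on the selection. The standard lower bound for such problems, from sparse mixture detection (Ingster, 1997; Donoho and Jin, 2004; Cai, Jeng and Jin, 2011), plants a cluster without concealing it. It gives divergence only for $\beta>r+1/2$, and so misses the threshold.

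We borrow several tools. Our certificate inverts a confidence band for the distribution of the estimates, as in Brennan, Vinayak and Jamieson (2020) and Ignatiadis and Wager (2022). The Hermite diagonalization in our proofs is the one Polyanskiy and Wu (2021) use for empirical Bayes regret; see also Kim (2014). Concealment by moment matching follows Cai and Low (2011). To our knowledge, the threshold and the matching constants are new.

Section 2 states the problem and the results, and Section 3 compares them with the fixed-width certificate. Longer proofs are in the appendix.

## 2. P-certified selections

We observe independent $Y_i\sim\mathcal N(\theta_i,\sigma^2)$, $i=1,\dots,n$, with $\sigma$ known. An action is a set $S$ of $m=\lfloor n/3\rfloor$ tracts. Let $Q_k(S,\theta)$ be the average of the $k$ smallest $\theta_i$ with $i\in S$. Put $k=1\vee\lceil\rho m\rceil$ and $k'=1\vee\lceil\rho(n-m)\rceil$. The two utilities of Andrews and Chen are
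$$U_{\rm voucher}(S,\theta)=Q_k(S,\theta)-b'\theta,\qquad U_{\rm adver}(S,\theta)=Q_k(S,\theta)+Q_{k'}(S^c,-\theta),$$
where $b$ is a known probability vector of origins. We write $U$ for either utility. Set $N=1$ in the first case, and $N=2$ and $b=0$ in the second.

**Definition 1.** Fix $\alpha\in(0,1)$. A possibly randomized pair $(S(Y),R(Y))$ is *P-certified* if $P_\theta\{U(S,\theta)\ge R\}\ge1-\alpha$ for every $\theta\in\mathbb R^n$.

Let $\hat S$ collect the $m$ largest estimates. It is the natural benchmark for the following reason.

**Proposition 1.** *If the $\theta_i$ are i.i.d., then given $Y$, $Q_k(\hat S,\theta)$ stochastically dominates $Q_k(S,\theta)$ for every selection rule $S$. The same holds for $Q_{k'}(\hat S^c,-\theta)$ and $Q_{k'}(S^c,-\theta)$.*

*Proof.* Given $Y$, the $\theta_i$ are independent, and the law of $\theta_i$ increases stochastically with $Y_i$ by the monotone likelihood ratio property. The $j$th largest estimate in $S$ is at most the $j$th largest in $\hat S$, and $Q_k$ is symmetric and increasing in the selected qualities. The second claim follows by reflection. ∎

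We therefore measure a certificate by its *shortfall*
$$\Gamma(R)=U(\hat S,\theta)-R.$$
This charges the analyst both for a poor selection and for a loose guarantee.

### 2.1. A certificate from the distribution of the estimates

Let $\hat F$ be the empirical distribution function of $Y$, and let $F_\vartheta(y)=n^{-1}\sum_i\Phi((y-\vartheta_i)/\sigma)$. Define
$$d(F_1,F_2)=\sup_y\max\left\{\big|\sqrt{F_1}-\sqrt{F_2}\big|,\ \big|\sqrt{1-F_1}-\sqrt{1-F_2}\big|\right\},$$
$$\hat\Theta=\left\{\vartheta\in\mathbb R^n:\sqrt n\,d(\hat F,F_\vartheta)\le1+\sqrt{\log(8n/\alpha)}\right\}.$$
Let $q(\vartheta)$ be the largest $x$ with $P_\vartheta\{U(\hat S,\vartheta)+b'Y<x\}\le\alpha/2$. Our certificate is
$$R^*=\inf_{\vartheta\in\hat\Theta}q(\vartheta)-b'Y.$$

**Proposition 2.** *The pair $(\hat S,R^*)$ is P-certified for every $n$.*

*Proof.* For a sum $X$ of independent Bernoulli variables, Chernoff's bound gives $P\{|\sqrt X-\sqrt{EX}|>x\}\le2e^{-x^2}$. Apply this to the counts on both sides of each point where $nF_\theta\in\{1,\dots,n-1\}$. Monotonicity between these points yields
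$$P_\theta\{\sqrt n\,d(\hat F,F_\theta)>1+x\}\le4ne^{-x^2}.\tag{1}$$
Thus $\theta\in\hat\Theta$ and $U(\hat S,\theta)+b'Y\ge q(\theta)$ each fail with probability at most $\alpha/2$. ∎

These two conditions define a $1-\alpha$ confidence set. Maximizing worst-case utility over it gives a certificate of at least $R^*$, so our upper bounds also hold for that as-if decision.

### 2.2. Optimal certificates

The next assumption is used only to evaluate certificates. It plays no role in their validity.

**Assumption 1.** The $\theta_i$ are i.i.d. $\mathcal N(\mu,r\sigma^2)$ for fixed $\mu$ and $r>0$. As $n\to\infty$, we have $\limsup\rho<1$, $\|b\|_2=o(1/\log n)$, and $\log(n/k)/\log n\to\beta\in[0,1]$.

A fixed $\rho\in(0,1)$ has $\beta=0$, while $\rho=0$ has $\beta=1$. Define
$$\kappa=\frac r{1+r},\qquad s=\sqrt{1+2r},\qquad \ell=\log\frac{s+1}{s-1}=\operatorname{arccosh}\Big(1+\frac1r\Big),\qquad\beta_*=\frac s\ell,$$
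and
$$z^*=\max_{0\le\tau\le\ell/2}\frac{\beta-\tau/\ell}{1-\tanh(\tau)/s},\qquad\gamma=\sqrt{2\kappa}\,\big(\sqrt{z^*}-\sqrt\beta\big).\tag{2}$$
The ratio in (2) exceeds $\beta$ exactly when $\beta\tanh\tau>\beta_*\tau$. Hence $\gamma>0$ if $\beta>\beta_*$, and $\gamma=0$ otherwise.

**Theorem 1.** *Let Assumption 1 hold and fix $\epsilon>0$.*

*(i) If $\beta>\beta_*$, every sequence of P-certified decisions, including those that depend on $\mu$ and $r$, satisfies*
$$\liminf_nP\big\{\Gamma(R)\ge(N\gamma-\epsilon)\,\sigma\sqrt{\log n}\big\}\ge1-\alpha.$$

*(ii) For every $\beta\in[0,1]$, $P\{\Gamma(R^*)\le(N\gamma+\epsilon)\,\sigma\sqrt{\log n}\}\to1$.*

To first order, an analyst gains nothing from guessing the population correctly, from randomizing, or from recommending different tracts. Below the threshold we can say more.

**Theorem 2.** *Let Assumption 1 hold with $\beta<\beta_*$.*

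*(i) $\max\{\Gamma(R^*),0\}=O_P(1/\sqrt{\log n})$.*

*(ii) If also $k\to\infty$, there is $c>0$ such that every sequence of P-certified decisions satisfies*
$$\liminf_nP\Big\{\Gamma(R)\ge c\,\sigma\frac{\sqrt{\log(n/k)}}{\log n}\Big\}\ge1-\alpha.$$

For $0<\beta<\min\{\beta_*,1\}$ the two orders agree. The optimal shortfall thus jumps from order $1/\sqrt{\log n}$ to order $\sqrt{\log n}$ as $\beta$ crosses $\beta_*$. For fixed $\rho$, the theorem places it between $1/\log n$ and $1/\sqrt{\log n}$. We do not determine its exact order at $\beta=0$ or at $\beta=\beta_*$.

## 3. Illustration: the fixed-width certificate

Andrews and Chen report $R_{\rm FW}=U(\hat S,Y)-c_\alpha$. Here $c_\alpha$ is the $1-\alpha$ quantile of the largest estimation error over all selections and permitted relocation patterns.

**Proposition 3.** *Under Assumption 1,*
$$\frac{\Gamma(R_{\rm FW})}{\sigma\sqrt{\log n}}\to_PN(1-\sqrt\kappa)\sqrt{2\beta},$$
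*and this limit exceeds $N\gamma$ whenever $\beta>0$. For fixed $\rho\in(0,1)$, $\Gamma(R_{\rm FW})$ converges in probability to a positive constant.*

**Example (the worst recommended tract).** Take $\rho=0$, so that $\beta=1$. The threshold $\beta_*$ increases with $r$. It equals one when $s\tanh(s/2)=1$, which is at $r_*\approx0.691$. The shortfall can therefore be made to vanish once true quality accounts for more than about 41% of the variance of the estimates. The table gives limiting shortfalls in units of $N\sigma\sqrt{2\log n}$.

| $r$ | $\beta_*$ | Fixed-width | Optimal |
|---|---|---|---|
| $\to0$ | 0 | 1.00 | 0.50 |
| 0.1 | 0.35 | 0.70 | 0.22 |
| 0.25 | 0.53 | 0.55 | 0.10 |
| 0.5 | 0.80 | 0.42 | 0.02 |
| 1 | 1.32 | 0.29 | 0 |

A tight certificate need not be a favorable one. Utility itself is about $-N\sigma\sqrt{2\kappa\log n}$ here. For $r>r_*$, the pessimism of the optimal certificate is due to bad tracts that really were recommended. For $r<r_*$, it is partly due to worse tracts that are absent but cannot be ruled out.

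## 4. Conclusion

For Gaussian populations, the amount of ambiguity that a certificate can absorb at vanishing cost is set by the signal-to-noise ratio. Beyond that amount, the cost is given by (2). These results are asymptotic in $\log n$ and assume equal variances, so they do not revise the numerical certificates reported for Seattle. Unequal variances and efficient computation of $R^*$ remain open.

## Appendix A. Proofs

### A.1. Preliminaries

By equivariance, take $\mu=0$ and $\sigma=1$. Write $L=\log n$. Let $G=\mathcal N(0,r)$ have density $g$, and let $F=\mathcal N(0,1+r)$ have density $p$. Positive constants $c,C$ do not depend on $n$.

The variable $U(S,\theta)+b'Y$ is a sum of $N$ terms of the form $Q$, plus $b'(Y-\theta)$. The latter is $o_P(1/L)$ uniformly in $\theta$. When $N=2$, the second term is the first one applied to $-Y$ with $n-m$ tracts selected. Our arguments use only that $m/n$ has a limit in $(0,1)$, so we treat $Q=Q_k$ and add the resulting bounds. We use the standard identity
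$$Q(S,\theta)=\max_x\Big\{x-\frac1k\sum_{i\in S}(x-\theta_i)_+\Big\},\tag{3}$$
where the maximum is attained at the $k$th smallest selected quality.

Let $F(\zeta)=1-m/n$ and $\zeta_\pm=\zeta\pm n^{-1/4}$. Let $\nu$ be the measure with density $v(\theta)=(n/k)\Phi(\theta-\zeta)g(\theta)$. Define $t$ by $\nu(-\infty,t]=1$, and set
$$\lambda=1+|t|,\qquad H(x)=\int(x-\theta)_+\,d\nu,\qquad u_n=t-H(t)=\max_x\{x-H(x)\}.$$
Since $\limsup\rho<1$, $t$ is bounded above. For $x$ bounded above, Gaussian tail estimates give
$$\log\nu(-\infty,x]=\log\frac nk-\frac{x^2}{2\kappa}+O(1+|x|),\qquad\frac{v(x)}{\nu(-\infty,x]}\asymp1+|x|.$$
Together with log-concavity of $v$, these imply, for each fixed $j$,
$$t=-\sqrt{2\kappa\beta L}+o(\sqrt L),\qquad v(t)\asymp\lambda\asymp\sqrt{\log(n/k)},\qquad\int(t-\theta)_+^j\,d\nu=O(\lambda^{-j}).\tag{4}$$
Also $|v^{(j)}(\theta)|\le C(1+|\theta|)^jv(\theta)$ for $j\le3$.

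Call a sequence of populations $\tilde G$ *indistinguishable* if the laws of $Y$ under i.i.d. draws from $\tilde G$ and from $G$ have total variation distance tending to zero.

**Lemma 1.** *Let $\tilde G$ be indistinguishable, with density between $g/2$ and $2g$. Define $\tilde\nu,\tilde t,\tilde H,\tilde u_n$ from $\tilde G$ using the same $\zeta$, and suppose $|\tilde t-t|\le1/\lambda$. Then, under $\tilde G$,*
$$Q(\hat S,\theta)=\tilde u_n+O_P\big(1/(\lambda\sqrt k)\big)+o_P(1/L).$$

*Proof.* With probability tending to one, $\{i:Y_i\ge\zeta_+\}\subseteq\hat S\subseteq\{i:Y_i\ge\zeta_-\}$. Enlarging a set lowers $Q$, so it suffices to treat these two sets. Replacing $\zeta$ by $\zeta_\pm$ multiplies $\Phi(\theta-\zeta)$ by $1+O(Ln^{-1/4})$ on $\theta\ge-L$, and the region $\theta<-L$ contributes less than any power of $1/n$. This changes $\tilde t$ and $\tilde u_n$ by $o(1/L)$.

For a fixed threshold, the number of selected qualities below $x$ is binomial with mean $k\tilde\nu(-\infty,x]$. The logarithm of this mean has derivative of order $\lambda$ on $|x-t|\le2$. By Chebyshev's inequality, the maximizer in (3) is within $O_P(1/(\lambda\sqrt k))$ of $\tilde t$. Between these two points the objective has slope $O_P(1)$. At $\tilde t$ it has mean $\tilde u_n$ and, by (4), variance $O(1/(k\lambda^2))$. ∎

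In particular, under $G$,
$$U(\hat S,\theta)+b'Y=-N\sqrt{2\kappa\beta L}+o_P(\sqrt L).\tag{5}$$

**Lemma 2.** *Suppose that under an indistinguishable $\tilde G$, each of the $N$ terms evaluated at $\hat S$ is at most some nonrandom bound with probability tending to one. Let $x_n$ be the sum of these bounds. Then, under $G$, every P-certified decision has $R+b'Y\le x_n+o(1/L)$ with probability at least $1-\alpha-o(1)$.*

*Proof.* By Proposition 1, the same bounds hold at $S$. Validity for every $\theta$ then gives the conclusion under $\tilde G$. The event involves only $Y$ and the analyst's randomization, so the conclusion transfers to $G$. ∎

### A.2. Hermite expansions

Let $h_j$ be the orthonormal Hermite functions, so that $h_j(x)$ is a polynomial of degree $j$ times $e^{-x^2/2}$. We use the following classical facts. They satisfy $|h_j|\le1$ and $\|h_j\|_1\le C\sqrt{j+1}$. Both $h_j'$ and $xh_j$ are combinations of $h_{j\pm1}$ with coefficients $O(\sqrt{j+1})$. Mehler's formula states that, for $0<w<1$,
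$$\sum_jw^jh_j(x)h_j(y)=\frac1{\sqrt{\pi(1-w^2)}}\exp\Big\{-\frac{(1+w^2)(x^2+y^2)-4wxy}{2(1-w^2)}\Big\}.$$
On the diagonal, with $C_\tau=\{\pi(1-e^{-4\tau})\}^{-1/2}$, it reads
$$\sum_je^{-2\tau j}h_j(x)^2=C_\tau e^{-x^2\tanh\tau}.\tag{6}$$

Set $a^2=1/(\kappa s)$ and $\bar a^2=s/(2+2r)$. Define the orthonormal bases $e_j(\theta)=\sqrt a\,h_j(a\theta)$ and $f_j(y)=\sqrt{\bar a}\,h_j(\bar ay)$. For $w=e^{-\ell/2}$ we have $(1+w^2)/(1-w^2)=s$ and $2w/(1-w^2)=\sqrt{2r}=1/(a\bar a)$. Comparing exponents gives, for a constant $C_0>0$,
$$\frac{g(\theta)\varphi(y-\theta)}{\sqrt{p(y)}}=C_0\sum_je^{-\ell j/2}e_j(\theta)f_j(y).\tag{7}$$

We index locations by $z=z(\theta)=\theta^2/(2\kappa L)$. Thus $g(\theta)\propto n^{-z/(1+r)}$ and $g(\theta)\varphi(\theta)\propto n^{-z}$. For any $J>0$ and $\tau>0$, (6) gives
$$\sum_je^{-2\tau(j-J)}e_j(\theta)^2=aC_\tau\,e^{2\tau J}n^{-2z\tanh(\tau)/s}.\tag{8}$$
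Comparing term by term, the right side of (8) bounds each of
$$\sum_{j<J}e_j^2,\qquad\sum_{j\ge J}e^{-\ell(j-J)}e_j^2\ \ (\text{if }\tau\le\ell/2),\qquad\sum_{j<J}e^{-\ell(j-J)}e_j^2\ \ (\text{if }\tau\ge\ell/2).\tag{9}$$

### A.3. Proof of Theorem 1(i)

Fix $z_0\in(\beta,z^*)$ and let $\theta_0=\sqrt{2\kappa z_0L}$. By (2), there are $\tau\in(0,\ell/2]$ and $\delta>0$ such that
$$\beta_0:=z_0\big(1-\tanh(\tau)/s\big)+(1+\delta)\tau/\ell<\beta.$$
Put $J=(1+\delta)L/\ell$ and $A=L^{-1}e^{-\tau J}n^{z_0\tanh(\tau)/s}$. Writing $\Delta_x$ for a unit mass at $x$, define
$$G^\circ(d\theta)=g(\theta)\,d\theta+A\sum_{x=\pm\theta_0}\Big\{g(x)\Delta_x(d\theta)-g(\theta)\sum_{j<J}e_j(x)e_j(\theta)\,d\theta\Big\}.$$

*The measure is positive.* By Cauchy–Schwarz and the first bound in (9),
$$A\Big|\sum_{j<J}e_j(x)e_j(\theta)\Big|\le C\sqrt J/L\to0$$
uniformly in $\theta$.

*It is indistinguishable.* Let $p^\circ=\varphi*G^\circ$. In the expansion (7) the terms with $j<J$ cancel, leaving
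$$\frac{p^\circ-p}{\sqrt p}=C_0A\sum_{x=\pm\theta_0}\sum_{j\ge J}e^{-\ell j/2}e_j(x)f_j.$$
The second bound in (9) gives $\int(p^\circ-p)^2/p\le Ce^{-\ell J}=Cn^{-1-\delta}$. By Cauchy–Schwarz, $G^\circ$ has mass $1+O(n^{-(1+\delta)/2})$. Let $\tilde G$ be its normalization. The $\chi^2$ divergence of $\varphi*\tilde G$ from $p$ is $o(1/n)$, so $\tilde G$ is indistinguishable.

*The planted tracts determine utility.* Under $\tilde G$, the number of tracts with $\theta_i=-\theta_0$ and $Y_i\ge\zeta_+$ is binomial with mean
$$(1+o(1))\,nAg(\theta_0)\Phi(-\theta_0-\zeta_+)=n^{1-\beta_0+o(1)}.$$
This exceeds $k=n^{1-\beta+o(1)}$ by a power of $n$. With probability tending to one, all these tracts lie in $\hat S$, and so $Q(\hat S,\theta)\le-\theta_0$. The atom at $+\theta_0$ does the same for the second term.

Lemma 2 and (5) give $\Gamma(R)\ge N(\theta_0-\sqrt{2\kappa\beta L})-o(\sqrt L)$ with probability at least $1-\alpha-o(1)$. Take $z_0$ close to $z^*$. ∎

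### A.4. Proof of Theorem 1(ii)

Call $\vartheta$ *plausible* if $d(F_\vartheta,F)\le5\sqrt{L/n}$. Inequality (1) also holds for i.i.d. draws from $F$. Hence, with probability tending to one, every element of $\hat\Theta$ is plausible. It suffices to bound $q(\vartheta)$ from below for plausible $\vartheta$, and all estimates below are uniform over such $\vartheta$.

Let $G_\vartheta$ be the empirical distribution of $\vartheta$. Since $\min\{F,1-F\}\le Cp$,
$$|F_\vartheta-F|\le C\big(\sqrt{pL/n}+L/n\big).\tag{10}$$
By (10) and Chebyshev's inequality, $\hat S\subseteq\{i:Y_i\ge\zeta_-\}$ with $P_\vartheta$-probability tending to one. On this event, (3) gives
$$Q(\hat S,\vartheta)\ge x-X(x)\ \text{ for all }x,\qquad X(x)=\frac1k\sum_i(x-\vartheta_i)_+\mathbf 1\{Y_i\ge\zeta_-\}.\tag{11}$$

From now on let $J=L/\ell$ and $\omega(\theta)=e^{-a^2\theta^2/2}$.

**Lemma 3.** *For $j\le J$,*
$$\Big|\int\frac{e_j}g\,d(G_\vartheta-G)\Big|\le CL^2e^{\ell j/2}n^{-1/2}.\tag{12}$$
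*Consequently, every polynomial $\Pi$ of degree at most $j\le J$ satisfies*
$$\Big|\int\frac{\Pi\omega}g\,d(G_\vartheta-G)\Big|\le CL^3e^{\ell j/2}n^{-1/2}\int|\Pi|\omega.\tag{13}$$

*Proof.* Let $\chi_j=f_j/\sqrt p$. By (7), $\int\chi_j(y)\varphi(y-\theta)\,dy=C_0e^{-\ell j/2}e_j(\theta)/g(\theta)$.

Apply (6) with $\tau=\ell/2+1/(j+1)$. Since $\bar a^2\tanh(\ell/2)=1/(2+2r)$, we obtain $|\chi_j(y)|\le Ce^{\ell j/2}e^{-cy^2/(j+1)}$. The derivative $\chi_j'$ is a combination of $\chi_{j\pm1}$ with coefficients $O(\sqrt{j+1})$. Therefore
$$\int|\chi_j'|\sqrt p\le C(j+1),\qquad\int|\chi_j'|\le C(j+1)e^{\ell j/2}.$$
Integrate by parts and use (10) and $e^{\ell j/2}\le\sqrt n$. This gives $|\int\chi_j\,d(F_\vartheta-F)|\le CL^2n^{-1/2}$, which is (12).

For (13), expand $\Pi\omega$ in $e_0,\dots,e_j$. Each coefficient is at most $\sqrt a\int|\Pi|\omega$ in absolute value. ∎

Define
$$I(z)=\max_{\tau\ge0}\Big\{\frac{z\tanh\tau}s-\frac\tau\ell\Big\},\qquad B(z)=\min_{0\le\tau\le\ell/2}\Big\{z-\frac{z\tanh\tau}s+\frac\tau\ell\Big\}.$$
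The maximizer $\tau(z)$ in $I$ is zero for $z\le\beta_*$, and otherwise solves $\cosh^2\tau=z/\beta_*$. It equals $\ell/2$ at $z_1=\beta_*s^2/(2r)$. Hence
$$B(z)=z-I(z)\ \text{ for }z\le z_1,\qquad B(z)=\tfrac12+2rz/s^2\ \text{ for }z\ge z_1.$$
Both $B(z)$ and $z-I(z)$ are increasing, and $B(z)>\beta$ exactly when $z>z^*$. Let $z_2=s^4/(4r)$. Since $s\ell>2$, we have $z_2>z_1$. Then $B(z_2)=1+r>\beta$, so $z_2>z^*$.

**Lemma 4.** *For every fixed $\bar z$, $\displaystyle\int_{z(\theta)\le\bar z}\frac{n^{-I(z(\theta))}}{g(\theta)}\,dG_\vartheta\le n^{o(1)}$.*

*Proof.* Let $K(\theta)=\sum_{j\le J/2}h_j(a\theta/\sqrt2)^2$. This is $\omega$ times a nonnegative polynomial of degree at most $J$, and $\int K=O(L)$. By (13), $\int(K/g)\,dG_\vartheta=O(L^4)$. It remains to show that $K\ge n^{-I(z)-o(1)}$ uniformly on $z\le\bar z$.

By compactness, it suffices to consider sequences with $z(\theta)\to z$. Fix $\tau>\tau(z)$ and put $x=a\theta/\sqrt2$, so that $x^2=z(\theta)L/s$. Consider the probability distribution on $j$ proportional to $e^{-2\tau j}h_j(x)^2$. Differentiating the logarithm of (6) shows that its mean is $x^2/(2\cosh^2\tau)+O(1)$ and its variance is $O(L)$. Because $\tau>\tau(z)$, the mean is below $J/2-cL$.

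At least half of the mass lies within $O(\sqrt L)$ of the mean. Summing $h_j(x)^2$ over that range gives
$$\log K(\theta)\ge-\frac{zL}s\Big(\tanh\tau-\frac\tau{\cosh^2\tau}\Big)-o(L).$$
As $\tau\downarrow\tau(z)$, the coefficient of $-L$ tends to $I(z)$. ∎

**Lemma 5.** *Fix $z_0\in(0,z_2)$ and let $\theta_0=\sqrt{2\kappa z_0L}$. Then*
$$\int_{\theta\le-\theta_0}(1+|\theta|)\,\Phi(\theta-\zeta_-)\,dG_\vartheta\le n^{-B(z_0)+o(1)}.$$

*Proof.* Suppose first that $z_0\le z_1$. For large fixed $\bar z$, the integrand is itself below $n^{-B(z_0)}$ on $z>\bar z$. On $z_0\le z\le\bar z$ it equals $n^{-z+o(1)}/g$, which is at most $n^{-B(z_0)+o(1)}n^{-I(z)}/g$. Apply Lemma 4.

Now suppose $z_0>z_1$. Let $y_0=-2(1+r)\theta_0/s^2$. Since $z_0<z_2$, we have $nF(y_0)\to\infty$. Define
$$\chi(y)=\sqrt{n/F(y_0)}\,\mathbf 1\{y\le y_0\},\qquad\psi(\theta)=\sqrt{n/F(y_0)}\,\Phi(y_0-\theta).$$
By (10), $|\int\psi\,d(G_\vartheta-G)|\le n^{o(1)}$. Expand $\chi\sqrt p=\sum_j\pi_jf_j$, where $\sum_j\pi_j^2=n$. By (7),
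$$\psi=\frac{C_0}g\sum_j\pi_je^{-\ell j/2}e_j=\psi_{\rm lo}+\psi_{\rm hi},$$
where the two parts collect the terms with $j<J$ and $j\ge J$.

By (12), $|\int\psi_{\rm lo}\,d(G_\vartheta-G)|\le n^{o(1)}$. Also,
$$\int|\psi_{\rm hi}|\,dG\le C\sum_{j\ge J}e^{-\ell(j-J)/2}\|e_j\|_1\le n^{o(1)}.$$
Together, these three bounds give $|\int\psi_{\rm hi}\,dG_\vartheta|\le n^{o(1)}$.

Next apply Cauchy–Schwarz and (9) with $\tau=\tau(z)\vee L^{-1}$. This yields
$$|\psi_{\rm hi}|\le\frac{n^{-I(z)+o(1)}}g\ \text{ on }z\le z_1,\qquad|\psi_{\rm lo}|\le\frac{n^{-I(z)+o(1)}}g\ \text{ on }z_1<z\le\bar z.$$
Since $s<1+r$, there is a fixed $\tau\ge\ell/2$ with $\tanh(\tau)/s>1/(1+r)$. With this $\tau$, (9) gives $|\psi_{\rm lo}|\le1$ on $z>\bar z$ when $\bar z$ is large. Lemma 4 now implies
$$\int_{z>z_1}\psi\,dG_\vartheta=\int\psi_{\rm hi}\,dG_\vartheta-\int_{z\le z_1}\psi_{\rm hi}\,dG_\vartheta+\int_{z>z_1}\psi_{\rm lo}\,dG_\vartheta\le n^{o(1)}.$$

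The function $\psi$ is positive and decreasing, and $\log\psi(-\theta_0)=L/2+\theta_0^2/(2s^2)+o(L)$. Hence
$$G_\vartheta(-\infty,-\theta_0]\le n^{-1/2-\kappa z_0/s^2+o(1)}.$$
On this half-line the integrand in the lemma is at most $n^{-\kappa z_0+o(1)}$. The result follows because $\kappa(1+s^{-2})=2r/s^2$. ∎

To finish, fix $z_0\in(z^*,z_2)$. Lemma 5 gives $E_\vartheta X(-\theta_0)\le n^{\beta-B(z_0)+o(1)}\to0$. By (11), $q(\vartheta)\ge-N\theta_0-1$ for all plausible $\vartheta$ and large $n$. Combine this with (5) and take $z_0$ close to $z^*$. ∎

### A.5. Proof of Theorem 2

**Part (i).** Choose $\delta>0$ and $z_0$ with $\beta<z_0<(1-\delta)\beta_*$. Let $\theta_0=\sqrt{2\kappa z_0L}$ and $M=\lfloor(1-\delta)J/2\rfloor$. Let $x_1<\dots<x_M$ be the Gauss quadrature nodes for the weight $\omega$, with weights $A_i$.

The nodes are the zeros of $h_M(a\theta/\sqrt2)$, and $h_M''+(2M+1-x^2)h_M=0$. On $|\theta|\le\theta_0+1$, the coefficient $2M+1-x^2$ is at least $cL$. By Sturm comparison, every subinterval of length $C/\sqrt L$ there contains a node.

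The Markov–Stieltjes construction (Szegő, 1975, §3.41) provides, for each $i$, a polynomial minorant of $\mathbf 1_{(-\infty,x_i)}$ and a polynomial majorant of $\mathbf 1_{(-\infty,x_i]}$. Both have degree at most $2M-2$, and their $\omega$-integrals are $\sum_{j<i}A_j$ and $\sum_{j\le i}A_j$. In particular, $A_i\le\int_{x_{i-1}}^{x_{i+1}}\omega$.

For $y\in[-\theta_0,t]$, use the nodes on either side of $y$. This gives polynomials $\Pi_-\le\mathbf 1_{(-\infty,y]}\le\Pi_+$ with
$$\int(\Pi_+-\Pi_-)\omega\le\frac{C\omega(y)}{\sqrt L},\qquad\int|\Pi_\pm|\omega\le C\omega(y).$$
Here we used that $\omega$ changes by a bounded factor over distances $O(L^{-1/2})$ in this range, and that $y$ is bounded above. At degree $2M$, the factor in (13) is at most $CL^3n^{-\delta/2}$. Therefore
$$D(y):=\int_{(-\infty,y]}\frac\omega g\,d(G_\vartheta-G)\quad\text{satisfies}\quad|D(y)|\le\frac{C\omega(y)}{\sqrt L}\ \text{ on }[-\theta_0,t].$$

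Let $W(\theta)=(t-\theta)v(\theta)/\omega(\theta)$. Then $|W'|\omega\le C\{1+(t-\theta)(1+|\theta|)\}v$ on $(-\infty,t]$, and the integral of this bound is $O(1)$ by (4). Also $W\omega=n^{\beta-z_0+o(1)}$ at $-\theta_0$. Integrating by parts gives $\int_{(-\theta_0,t]}W\,dD=O(L^{-1/2})$.

Replacing $\zeta$ by $\zeta_-$ changes $v$ on this interval by a factor $1+o(1/L)$. By Lemma 5 and $B(z_0)=z_0$, the region $\theta\le-\theta_0$ contributes at most $n^{\beta-z_0+o(1)}$ to $E_\vartheta X(t)$. Hence
$$E_\vartheta X(t)\le H(t)+O(L^{-1/2}).$$

If $\beta>0$, then $H(t)=O(L^{-1/2})$, and we apply Markov's inequality. If $\beta=0$, then $\operatorname{Var}_\vartheta X(t)\le Cn/k^2=n^{-1+o(1)}$, and we apply Chebyshev's. In both cases, (11) gives $Q(\hat S,\vartheta)\ge u_n-C/\sqrt L$ with $P_\vartheta$-probability at least $1-\alpha/8$.

Thus $q(\vartheta)$ is at least the sum of the $N$ values $u_n$, less $O(L^{-1/2})$. By Lemma 1 with $\tilde G=G$, $U(\hat S,\theta)+b'Y$ equals the same sum up to $O_P(L^{-1/2})$. This proves (i).

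**Part (ii).** Let $\tilde G$ have density proportional to
$$g(\theta)\{1-\eta\cos(T(\theta-t))\},\qquad T\in[K_0\sqrt L,\,8K_0\sqrt L],$$
where $K_0$ is a large constant and $\eta$ a small one. The posterior variance under $G$ is $\kappa$, so the ratio of the two marginal densities of $Y_i$ is $1+O(e^{-\kappa T^2/2})$. For large $K_0$, $\tilde G$ is indistinguishable and its normalizing constant is $1+O(1/n)$.

Up to that constant, $\tilde H=H+\eta V$, where
$$V(x)=-\int(x-\theta)_+\cos\big(T(\theta-t)+\xi\big)\,v(\theta)\,d\theta$$
and the phase $\xi$ is zero.

When $N=2$, the reflected problem has the same form with a phase $\xi=\pm T|t-t_2|$. Here $t_2$ is its counterpart of $t$, in the original coordinates. We can choose $T$ so that $\cos\xi\ge1/2$. Indeed, $T=K_0\sqrt L$ works if $K_0\sqrt L\,|t-t_2|\le1$, and otherwise $\xi$ covers a full period as $T$ varies.

Three integrations by parts, (4), and the bounds on $v^{(j)}$ give, for large $K_0$,
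$$V(t)=\frac{v(t)\cos\xi}{T^2}+O\Big(\frac{\lambda^2}{T^3}\Big)\ge\frac{c\lambda}{T^2}.$$
On $|x-t|\le1/\lambda$, one integration by parts gives $|V'(x)|\le C\lambda/T$, and we have $H''(x)=v(x)\ge c\lambda$. For small $\eta$, the maximizer $\tilde t$ of the concave function $x-\tilde H(x)$ therefore lies in this interval. There,
$$x-H(x)-\eta V(x)\le u_n-c\lambda(x-t)^2-\frac{c\eta\lambda}{T^2}+\frac{C\eta\lambda|x-t|}T\le u_n-(c\eta-C'\eta^2)\frac\lambda{T^2}.$$
Fixing $\eta$ small gives $\tilde u_n\le u_n-c'\lambda/L$.

Since $k\to\infty$, (4) implies $1/(\lambda\sqrt k)=o(\lambda/L)$. Lemma 1, applied under both $\tilde G$ and $G$, and Lemma 2 complete the proof. ∎

### A.6. Proof of Proposition 3

Each of the $N$ terms contributes to the maximal estimation error the average of the $k$ (or $k'$) most extreme of $n$ standard normal errors on one side. This average is $\sqrt{2\beta L}+o_P(\sqrt L)$. Since $U(\hat S,Y)+b'Y=O_P(1)$, the stated limit follows from (5). For $\beta>0$ it exceeds $N\gamma$, because (2) gives
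$$\kappa z^*\le\frac{\kappa\beta}{1-s^{-2}}=\beta\,\frac{1+2r}{2+2r}<\beta.$$

For fixed $\rho$, let $\mathcal E=\{Y_1>\zeta,\ \theta_1\le t\}$, with $\zeta$ and $t$ at their limits. This event has probability $\rho/3$, and
$$Q(\hat S,\theta)\to_PE[Y_1\mid\mathcal E]-E[Y_1-\theta_1\mid\mathcal E].$$
The first expectation is at least the limit of $Q(\hat S,Y)$, which averages the lowest selected estimates. The second is strictly below the mean of the upper $\rho/3$ tail of the noise, since $\mathcal E$ is not that tail event. This tail mean is the limiting contribution of the term to $c_\alpha$. Each of the $N$ terms thus adds a positive constant to the limit of $\Gamma(R_{\rm FW})$. ∎
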